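# Selecting the Most Probable Multinomial Alternative with a Guarantee on the Whole Preference Zone

Claude

*Autonomous unpublished manuscript*

**Abstract:** In multinomial selection, one must identify the most probable of $k$ alternatives from at most $b$ trials. The error probability may not exceed $\alpha$ whenever the largest win probability is at least $\theta$ times each of the others. Tollefson, Goldsman, Kleywegt, and Tovey (2014) gave a linear program (LP) that minimizes the expected number of trials when this requirement is imposed at a single probability vector. They conjectured that imposing it at the slippage configuration suffices. We disprove the conjecture for every $k\ge3$ and $\theta>1$. For suitable small $\alpha$ and large budgets, every optimal procedure of theirs errs nearly $\theta$ times as often as allowed somewhere in the preference zone. We then show that the full requirement can be met at vanishing cost. For fixed $k\ge 3$ and $\theta$, as $\alpha\to0$, some procedure meets it with an expected number of trials under slippage that exceeds the LP value by at most $(\log(1/\alpha))^{-\gamma+o(1)}$. Here $\gamma>2$ is explicit, and the bound is uniform over feasible budgets. For every budget above the smallest feasible one, the same bound holds for the worst-case expected number of trials over the zone. The exponent $\gamma$ cannot be improved.

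## 1. INTRODUCTION

Independent trials are held among $k$ alternatives, and alternative $i$ wins each trial with unknown probability $p_i>0$. Let $\eta=(\eta_1,\dots,\eta_k)$ be the current vector of win counts, with ordered entries $\eta_{[1]}\le\dots\le\eta_{[k]}$. A procedure stops after a random number $N$ of trials and selects an alternative with the most wins, breaking ties uniformly. It has *budget* $b$ if $N\le b$ always. We write $\mathrm{err}(p)=1-P(\mathrm{CS};p)$ for its probability of incorrect selection.

Fix $\theta>1$. The *preference zone* PZ consists of the vectors $p$ whose largest entry is at least $\theta$ times every other entry. Given $P^\star=1-\alpha$, call a procedure *valid* if $\mathrm{err}(p)\le\alpha$ for all $p\in\mathrm{PZ}$. The *slippage configuration* is
$$\mathrm{SC}=(q,\dots,q,\theta q),\qquad q=\frac1{\theta+k-1}.$$

Tollefson, Goldsman, Kleywegt, and Tovey (TGKT) (2014) proved that an LP yields an optimal randomized procedure for a given budget and one specified $p$. They also gave a mixed-integer program (MIP) for the deterministic case. Let $L(\alpha,b)$ be their LP value for $p=\mathrm{SC}$. It is a lower bound on $E_{\mathrm{SC}}[N]$ for valid procedures, but their theorem does not show that any valid procedure comes near it. They conjectured that SC is the least favorable configuration (LFC) of their procedures, which would make those procedures valid. Tovey (2014) proved this for $k=2$.

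We treat $k\ge3$, with $k$ and $\theta$ fixed and $\alpha$ small. Put $\ell=\log(1/\alpha)$ and
$$\rho=\sqrt{\frac{(1-q)(k-1)}{k-2}}>1,\qquad \gamma=\frac{(1+\rho)^2}{2}>2 .$$
Our main result, Theorem 3.2, says that validity on the whole zone costs at most $\ell^{-\gamma+o(1)}$ expected trials beyond $L(\alpha,b)$, for every feasible budget. Except at the smallest feasible budget, this remains true when trials are counted at the worst $p\in\mathrm{PZ}$. Along a sequence $\alpha\to0$, with large budgets, the cost is also at least $\ell^{-\gamma-o(1)}$. Theorem 4.1 shows that the TGKT procedures themselves can exceed the permitted error by a factor approaching $\theta$.

We review earlier work in §2. Our formulation, main theorem, and procedure are in §3. We compare them with the TGKT procedures in §4 and conclude in §5. The Appendix contains the longer proofs.

## 2. LITERATURE REVIEW

The fixed-sample procedure of Bechhofer, Elmaghraby, and Morse (BEM) (1959) conducts $n$ trials. Write $\beta_n(p)$ for its error and $\beta_n=\beta_n(\mathrm{SC})$. Kesten and Morse (1959) proved that
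$$\beta_n(p)\le\beta_n\qquad\text{for all }p\in\mathrm{PZ}.\tag{2.1}$$
Let $N_{\mathrm{BEM}}$ be the least $n$ with $\beta_n\le\alpha$. The TGKT program is feasible exactly when $b\ge N_{\mathrm{BEM}}$.

Bechhofer and Kulkarni (1984) curtail the BEM procedure without changing its error. Bechhofer, Kiefer, and Sobel (1968) give a valid unbounded procedure that stops when a posterior probability reaches $P^\star$; see also Levin (1984). Our identity (A.1) is the label-exchange argument behind that guarantee. The procedures of Ramey and Alam (1979) and Bechhofer and Goldsman (1986) are calibrated at SC, and TGKT improve on them there.

The closest asymptotic result is that of Lorden (1977). For finitely many possible distributions and no budget, he shows that combinations of sequential probability ratio tests minimize expected sample sizes to within $o(1)$. We follow his strategy of comparison with a Bayes procedure, and Lemma A.2(a) is a version of a bound in Lorden (1967). For composite hypotheses in exponential families, Lorden (1972) obtains an excess of order $\log\ell$. Expected maxima of normal variables, which enter our lower bound, also appear in the expansions of Dragalin, Tartakovsky, and Veeravalli (2000).

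Among recent papers, Jain et al. (2022) and Huang, Ma, and Zhou (2026) establish first-order optimality results for sequential identification of a mode. Silva, Kulldorff, and Yih (2020) and Kalman and Moscovich (2026) construct optimal stopping rules for binary data by linear programming, the latter with minimax constraints. Their parameter-free variables are the model for §3.1. We know of no earlier work that settles the TGKT conjecture for $k\ge3$ or determines the cost of validity.

## 3. OPTIMAL SELECTION OVER THE PREFERENCE ZONE

### 3.1. Formulation

As in TGKT, procedures treat the alternatives symmetrically, so we may assume that alternative $k$ is best. We allow randomization and dependence on the whole history. A procedure is *admissible* if it stops with a probability $\phi_\eta$ that depends only on the ordered counts.

Let $|\eta|=\sum_i\eta_i$ and $p^\eta=\prod_ip_i^{\eta_i}$. Let $\mathbf e_i$ be the $i$th unit vector, and let $t(\eta)$ be the number of alternatives tied for first place. Consider nonnegative, permutation-invariant variables $u_\eta,w_\eta$, for $|\eta|\le b$, in the semi-infinite LP
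$$
\begin{array}{lll}
\min\ v\quad\text{subject to}\\
\text{(Flow)} & u_0+w_0=1,\quad u_\eta+w_\eta=\sum_{i:\eta_i>0}w_{\eta-\mathbf e_i} & \forall\,\eta\ne0\\
\text{(Budget)} & w_\eta=0 & \forall\,|\eta|=b\\
\text{(Validity)} & \sum_{\eta:\eta_k=\eta_{[k]}}u_\eta p^\eta/t(\eta)\ge 1-\alpha & \forall\,p\in\mathrm{PZ}\text{ with }k\text{ best}\\
\text{(Trials)} & \sum_\eta|\eta|\,u_\eta p^\eta\le v & \forall\,p\in\mathrm{PZ}.
\end{array}
$$
Call its value $R_{\max}(\alpha,b)$. Let $R_{\mathrm{SC}}(\alpha,b)$ be the value when the last constraint is imposed only at SC.

**Proposition 3.1.** *For $b\ge N_{\mathrm{BEM}}$, the numbers $R_{\mathrm{SC}}$ and $R_{\max}$ are the minima of $E_{\mathrm{SC}}[N]$ and $\sup_{p\in\mathrm{PZ}}E_p[N]$ over valid procedures with budget $b$. Admissible procedures attain both minima, and $L\le R_{\mathrm{SC}}\le R_{\max}$.*

*Proof.* Given a procedure and an outcome sequence, consider the probability that the procedure observes the whole sequence and then stops. Sum this over the sequences with counts $\eta$ to obtain $u_\eta$. Define $w_\eta$ likewise for continuing. These numbers satisfy the flow and budget constraints, and the procedure ends at $\eta$ with probability $u_\eta p^\eta$.

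Conversely, by induction on $|\eta|$, the rule $\phi_\eta=u_\eta/(u_\eta+w_\eta)$, with $0/0=1$, reproduces any given solution of these constraints. The feasible pairs $(u,w)$ form a compact set, which is nonempty by (2.1). Imposing the last two constraints only at SC gives $L$. ∎

The proof also shows that every procedure with a budget has an admissible version with the same performance at every $p$.

### 3.2. Main Theorem

**Theorem 3.2.** *Fix $k\ge3$, $\theta>1$, and $\varepsilon>0$.*

*(i) For all sufficiently small $\alpha$,*
$$R_{\mathrm{SC}}(\alpha,b)\le L(\alpha,b)+\ell^{-\gamma+\varepsilon}\quad\text{for every }b\ge N_{\mathrm{BEM}},$$
$$R_{\max}(\alpha,b)\le L(\alpha,b)+\ell^{-\gamma+\varepsilon}\quad\text{for every }b> N_{\mathrm{BEM}}.$$

*(ii) There is a sequence $\alpha_r\sim\theta^{-r}$ such that, for large $r$, $\alpha=\alpha_r$, and every $b\ge(1+\varepsilon)N_{\mathrm{BEM}}$,*
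$$R_{\mathrm{SC}}(\alpha,b)\ge L(\alpha,b)+\ell^{-\gamma-\varepsilon}.$$

For example, $\gamma\approx2.47$ when $k=3$ and $\theta=2$.

### 3.3. A Guarded Procedure

Part (i) rests on a modification of a Bayes procedure. Put a uniform prior on the $k$ permutations of SC. Charge 1 per trial and $\lambda$ for an error, with no budget. Let $V_\lambda$ be the least expected cost. The *Bayes procedure* stops as soon as stopping is no more costly than continuing optimally. The *regret* of a procedure at $\lambda$ is
$$E_{\mathrm{SC}}[N]+\lambda\,\mathrm{err}(\mathrm{SC})-V_\lambda .$$

Define the *lead* $d=\eta_{[k]}-\eta_{[k-1]}$ and the *second margin* $m=\eta_{[k-1]}-\eta_{[k-2]}$. Set
$$\mu=(\theta-1)q,\qquad\psi_d=\frac1{1+\theta^d},\qquad H(d)=\frac{d(1-2\psi_d)}{\mu},\qquad f(d)=H(d)+\lambda\psi_d .$$
Let $r$ be the least minimizer of $f$ on the nonnegative integers, so that $\lambda\asymp\theta^r$. Let $K\ge1$ be the constant from Lemma A.2.

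**Procedure $\mathcal M_G$:**

1. Given $\lambda$ and $\varepsilon\in(0,1/2)$, set $h=\lceil\log^2r\rceil$, $n_0=\lfloor r/\mu-r^{2/3}\rfloor$, and $y=(1-\varepsilon)(1+\rho)\sqrt{\log r}$.
2. Raise a flag if the lead reaches $r-K$ by trial $n_0$. Also raise it if, after $n_0$ trials, some set of $\nu$ alternatives, $1\le\nu\le k-2$, has at most $n_0\nu q-y\sqrt{n_0\nu q(1-\nu q)}$ wins in total.
3. Continue while $d<r-K$, and stop when $d=r+K$. For intermediate leads:
   - if the flag is raised, continue;
   - if it is not and $m\le h$, act as the Bayes procedure does;
   - if it is not and $m>h$, stop exactly when $d\ge r$.
4. Select the leader.

**Theorem 3.3.** *Fix $k\ge3$, $\theta>1$, and $\varepsilon\in(0,1/2)$. For all large $\lambda$, SC maximizes both $\mathrm{err}(p)$ and $E_p[N]$ over PZ for Procedure $\mathcal M_G$. Moreover, $\mathrm{err}(\mathrm{SC})\asymp1/\lambda$, and the regret is at most $r^{-(1-\varepsilon)^2\gamma+o(1)}$.*

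For $b>N_{\mathrm{BEM}}$, the bound in Theorem 3.2(i) is attained by mixing two such procedures and truncating at $b$.

## 4. RESULTS

We now turn to the TGKT procedures designed for $p=\mathrm{SC}$. Let $p^{(r)}\in\mathrm{PZ}$ be the probability vector proportional to
$$(1-r^{-1/8},\dots,1-r^{-1/8},\,1,\,\theta).$$

**Theorem 4.1.** *Fix $k\ge3$, $\theta>1$, and $\varepsilon\in(0,1)$, and let the integer $r$ be large.*

*(i) If $(1+\varepsilon)\theta^{-r-1}\le\alpha\le\theta^{-r}$ and $b\ge(1+\varepsilon)N_{\mathrm{BEM}}$, then every optimal procedure of the TGKT linear program has $\mathrm{err}(p^{(r)})\ge(1-\varepsilon)\theta^{-r}$.*

*(ii) For some $\alpha\asymp\theta^{-r}$ and every $b\ge(1+\varepsilon)N_{\mathrm{BEM}}$, every optimal procedure of the TGKT mixed-integer program has $\mathrm{err}(p^{(r)})\ge(\theta-\varepsilon)\alpha$.*

Thus the conjecture fails for both programs. For the LP with such budgets, it fails for most small $\alpha$ on the logarithmic scale.

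The mechanism is as follows. To reach an error level between $\theta^{-r-1}$ and $\theta^{-r}$, the LP stops at lead $r$ when third place is far behind, and at lead $r+1$ otherwise. Under SC these two cases average to $\alpha$. Under $p^{(r)}$, third place is almost always far behind.

Procedure $\mathcal M_G$ removes this dependence, except when second and third place are close. That exception changes the error by a relative amount of about $r^{-1/2}$, and the flag compensates for it. Theorem 3.2(ii) shows that, at the level of the exponent, no valid procedure can do this more cheaply.

## 5. CONCLUSIONS

For $k\ge3$, optimality at SC does not imply validity. Nevertheless, as $\alpha\to0$, valid procedures approach the TGKT value at the rate $\ell^{-\gamma+o(1)}$, and this exponent is sharp.

Our thresholds on $\alpha$ are not explicit, so the results do not conflict with the numerical support that TGKT report for their conjecture. It remains open for which moderate $P^\star$ the conjecture holds. It is also open whether the bound on $R_{\max}$ always extends to $b=N_{\mathrm{BEM}}$.

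## A. APPENDIX: PROOFS

### A.1. Notation and Sample Paths

Positive constants $c,C$ depend only on $k,\theta,\varepsilon$ and may change from line to line. A quantity is *negligible* if it is $O(r^{-n})$ for every $n$, uniformly in $p\in\mathrm{PZ}$.

Write $p=(x_1,\dots,x_{k-1},\theta)/\Lambda$ with $0<x_j\le1$. For $j<k$, put $\delta_j=1-x_j$ and define the *gap* $g_j=\eta_k-\eta_j$. Let $\delta=\max_j\delta_j$. Exchanging the labels $j$ and $k$ in each outcome sequence on which $j$ is selected gives
$$\mathrm{err}(p)=E_p[z_p(\eta_N);\ k\text{ selected}],\qquad z_p=\sum_{j<k}(x_j/\theta)^{g_j}.\tag{A.1}$$
The identity also holds on any event that is invariant under relabeling.

We often realize the trials as the jumps of independent Poisson processes $Y_1,\dots,Y_k$ with rates $x_1,\dots,x_{k-1},\theta$. The expected number of visits to a set $\mathcal X$ of count vectors is then
$$\Lambda\int_0^\infty P(Y(t)\in\mathcal X)\,dt.\tag{A.2}$$
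Put $t_0=r/(\theta-1)$.

We use Cramér's moderate deviation estimate (Feller 1971, §XVI.7) in the following form.

**(MD)** *Consider a Poisson variable with mean of order $r$, or a binomial variable with order $r$ trials and success probability bounded away from 0 and 1. For $0\le y\le C\sqrt{\log r}$, it deviates from its mean by at least $y$ standard deviations in a given direction with probability $e^{-y^2/2}r^{o(1)}$.*

Let $\sigma_d$ be the first trial at which the lead is $d$. Let $T_d\ge\sigma_d$ be the first trial at which $\min_jg_j=d$. The *band* is the set of states with $|d-r|\le K$. A procedure is *banded* if it stops in the band, no later than $\sigma_{r+K}$. By (A.1), a banded procedure has $\mathrm{err}(\mathrm{SC})\asymp\theta^{-r}$.

**Lemma A.1.** *For fixed $K$, the following hold uniformly over PZ.*

*(a) Outside an event of negligible probability, $\sigma_{r-K}=T_{r-K}$, and all visits to the band occur within $h$ consecutive trials, with $k$ leading. All moments of $T_{r+K}-T_{r-K}$ and $T_{r+K}/r$ are bounded.*

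*(b) Suppose $\max_jx_j\ge1-1/r$. Outside an event of negligible probability, these visits occur at Poisson times within $r^{2/3}$ of $t_0$, and the centered increments of every $Y_j$ in this window are at most $r^{0.4}$ in absolute value.*

*(c) If $x_j\ge1/2$ and $i\ne j$, the probability that $g_i$ and $g_j$ are ever simultaneously within $4h$ of $r$ is at most $r^{-1/2+o(1)}$. For three alternatives with rates at least $1/2$, the corresponding probability is at most $r^{-1+o(1)}$.*

*Proof.* Each gap is a random walk with bounded steps and drift at least $\mu$ per trial, and $\theta^{-g_j}$ is a supermartingale. Parts (a) and (b) follow from the maximal inequality and Chernoff bounds.

For (c), use (A.2). Times farther than $\sqrt r\log r$ from $r/(\theta-x_j)$ contribute a negligible amount. At the remaining times, condition on $Y_i(t)$. Each of $Y_k(t)$ and $Y_j(t)$ must then lie in a given interval of length $O(h)$, which has probability $O(h/\sqrt r)$. The integral is therefore $O(h^2r^{-1/2}\log r)$. A third alternative supplies another factor $O(h/\sqrt r)$. ∎

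### A.2. The Bayes Problem

Let $\bar P$ be the uniform mixture of the $k$ permutations of SC. The posterior $\pi$ is proportional to $(\theta^{\eta_i})_i$, and $\pi_n$ denotes its value after $n$ trials. The posterior error $\psi(\pi)=1-\max_i\pi_i$ is a supermartingale, and $\theta^{-d}/k\le\psi\le k\theta^{-d}$.

For any prior $\pi$, let $V(\pi)$ be the optimal cost. Let $Q(\pi)$ be the optimal cost among rules taking at least one trial. The *advantage of continuing* is $A=\lambda\psi-Q$. Equivalently,
$$A(\pi)=\sup_{\tau\ge1}\{\lambda(\psi(\pi)-E\psi(\pi_\tau))-E\tau\}.$$
Hence both $A$ and $(A+1)/\lambda$ are nondecreasing in $\lambda$. Telescoping the Bellman equation $V=\min(\lambda\psi,Q)$ gives, whenever $\bar E[N]<\infty$,
$$\text{regret}=\bar E\Big[\sum_{n<N}A(\pi_n)^-+A(\pi_N)^+\Big].\tag{A.3}$$

Let $F_n(\pi)$ be the Bayes error after $n$ further trials, and put $\chi(t)=q(\theta^t+\theta^{1-t}+k-2)$. Bound the error by the sum over pairs of alternatives, and use $\min(a,a')\le a^{1-t}(a')^t$. One member of each pair has prior mass at most $\psi(\pi)$, so
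$$F_n(\pi)\le k^2\psi(\pi)^{1-t}\chi(t)^n,\qquad0<t<1.\tag{A.4}$$
Put $I=-\chi'(0)=\mu\log\theta$ and $J=-\log\chi(1/2)$. Strict convexity of $\log\chi$ gives $2J<I$.

Finally, write
$$f(d+1)-f(d)=(\psi_d-\psi_{d+1})(\lambda_d-\lambda),\qquad\text{where }\lambda_d\sim\frac{\theta^{d+1}}{\mu(\theta-1)}.$$
For large $\lambda$, it follows that $\lambda_{r-1}<\lambda\le\lambda_r$, and that $f$ decreases up to $r$ and is nondecreasing afterwards. Put $\Delta=f(r+1)-f(r)\asymp1-\lambda/\lambda_r$.

**Lemma A.2.** *There is a constant $K$ such that the following hold for large $\lambda$.*

*(a) If $d\le r-K$, then $A\ge1/2$. If $d\ge r+K$, then $\lambda\psi\le1/2$ and $A\le-1/2$. In particular, the Bayes procedure is banded.*

*(b) Let $\pi'$ be $\pi$ conditioned on a set of mass $1-\omega$ containing the leader. Then $|A(\pi)-A(\pi')|\le3\lambda\omega+C\theta^{-r}$.*

*(c) In the band, $|A-A_2(d)|\le C(\theta^{-m}+\theta^{-r})$. Here $A_2(d)=f(d)-f(r)$ for $d<r$, $A_2(r)\in[-\Delta,-q\Delta]$, and $A_2(d)=-1$ for $d>r$.*

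*(d) If $d=r$, then $A\ge cq^m-\Delta-Cr^2\theta^{-r}$.*

*Proof.* (a) Starting from $\pi$, sample until some alternative has posterior odds at least $4k/\psi(\pi)$ against each of the others. The error is then at most $\psi(\pi)/4$. The log-likelihood ratios have drift $I$. So the expected duration is at most $C$ if the current leader is best, and at most $C(1+\log(1/\pi_i))$ if another alternative $i$ is best. Averaging gives
$$V(\pi)\le\lambda\psi(\pi)/4+C.\tag{A.5}$$
Together with $Q\ge1$ and $\lambda\psi\asymp\theta^{r-d}$, this proves (a).

(b) Restricting to rules with at most $r^2$ trials changes $Q$ by at most $\lambda F_{r^2}\le C\theta^{-r}$. Such a rule costs at most $2\lambda$ under each hypothesis, so its costs under $\pi$ and $\pi'$ differ by at most $2\lambda\omega$. Also, $|\psi(\pi)-\psi(\pi')|\le\omega$.

(c) Suppose the prior is supported on two alternatives, and let $d_n$ be their absolute count difference. Then $\psi=\psi_{d_n}$. The posterior mean of the best count minus the other count is $\mu H(d_n)$, so $H(d_n)-n$ is a martingale. The process $\psi_{d_n}$ has zero drift when $d_n\ge1$. Hence $f(d_n\vee r)$ is a submartingale, with drift 1 above $r$.

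It follows that $V=f(d\vee r)-H(d)$, attained by stopping at lead at least $r$. Thus the advantage is $f(d)-Ef(d_1\vee r)$, which is the stated $A_2(d)$. Apply (b) to the top two alternatives.

(d) Consider the rule that waits until the top two counts differ by $r+1$ and then selects the larger of these two. Under the two-point prior it costs $\lambda\psi_r+\Delta$. Under any other hypothesis their difference is a symmetric walk, so the rule costs at most $\lambda+Cr^2$. Its cost under $\pi$ is therefore at most $\lambda\psi(\pi)+\Delta+Cr^2\theta^{-r}$.

Let $K_1$ be a large constant. With probability at least $q^{m+K_1}$, the third-ranked alternative wins the next $m+K_1$ trials. At the resulting state $\lambda\psi\ge c\theta^{K_1}$, and this alternative has posterior mass at least $\psi/2$. The rule has not stopped and never selects it, so its remaining cost is at least $\lambda\psi/2$. By (A.5), switching to the Bayes procedure at that state saves at least 1. ∎

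Two constructions will be used repeatedly.

*Truncation.* A procedure truncated at $b$ errs only if the original procedure or the $b$-trial BEM procedure errs. By (2.1), truncation adds at most $\beta_b$ to the error throughout PZ.

*Mixing.* Suppose two procedures have regret at most $\xi$ at $\lambda$ and $\lambda+1$, respectively, and their errors under SC lie on opposite sides of $s$. Since $V_{\lambda+1}\le V_\lambda+C/\lambda$, a mixture of them satisfies
$$\mathrm{err}(\mathrm{SC})=s,\qquad E_{\mathrm{SC}}[N]\le V_\lambda-\lambda s+\xi+C/\lambda.\tag{A.6}$$

### A.3. Proof of Theorem 3.3

Procedure $\mathcal M_G$ is banded, so $\mathrm{err}(\mathrm{SC})\asymp1/\lambda$.

**Regret.** Under SC, the lead reaches $r-K$ by trial $n_0$ with negligible probability. Every set of $\nu$ alternatives wins a trial with probability at least $\nu q$. Thus (MD) gives
$$P_{\mathrm{SC}}(\text{flag})\le r^{-(1-\varepsilon)^2\gamma+o(1)}=o(r^{-1/2}).\tag{A.7}$$
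Without the flag, the procedure departs from the Bayes decision only at band states with $m>h$, where it follows the sign of $A_2$. Its regret is then negligible, by (A.3) and Lemma A.2(c).

The flag only postpones stopping, so it does not increase the Bayes error. By Lemma A.1(a), it adds at most $hP_{\mathrm{SC}}(\text{flag})$ expected trials, up to a negligible term. This proves the regret bound.

**Expected number of trials.** By Wald's identity, the Kullback–Leibler divergence between the laws of the data up to $T_{r+K}$ under $p$ and SC is at most $Cr\delta^2$. This also bounds the squared Hellinger distance. By Cauchy–Schwarz, every function $Z$ of these data satisfies
$$|E_pZ-E_{\mathrm{SC}}Z|\le C\sqrt r\,\delta\,(E_pZ^2+E_{\mathrm{SC}}Z^2)^{1/2}.\tag{A.8}$$

Obtain the Poisson processes for $p$ by thinning those for SC. All gaps increase, so the Poisson time of $T_r$ does not increase. Hence
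$$E_pT_r\le q\Lambda\,E_{\mathrm{SC}}T_r\le E_{\mathrm{SC}}T_r-q\delta r .$$
By Lemma A.1(a), $Z=N-T_r$ has bounded second moment. Therefore $E_pN\le E_{\mathrm{SC}}N-q\delta r+C\delta\sqrt r\le E_{\mathrm{SC}}N$.

**Error when $\delta<1/r$.** Apply (A.8) to the bounded variables $\theta^{r-g_j}\mathbf 1\{k\text{ selected}\}$. Since $x_j^{r-K}\le1-r\delta_j/4$, identity (A.1) gives
$$\mathrm{err}(p)\le\sum_{j<k}x_j^{r-K}\frac{\mathrm{err}(\mathrm{SC})}{k-1}+C\theta^{-r}\sqrt r\,\delta\le\mathrm{err}(\mathrm{SC})-\theta^{-r}\delta(cr-C\sqrt r)\le\mathrm{err}(\mathrm{SC}).$$

**Error when $\delta\ge1/r$.** Call $j<k$ *weak* if $\delta_j\ge1/r$, and *strong* otherwise. Let there be $\nu\ge1$ weak alternatives and $a=k-1-\nu$ strong ones. Let $D$ be the event that the flag is raised, or that at stopping some weak alternative is strictly ahead of all strong ones. If $a=0$, take $D$ to be the sure event.

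Terms of $\theta^rz_p(\eta_N)$ with $x_j<1/2$ or $g_j>r+2h$ are negligible. Outside the events in Lemma A.1(c), at most one other term exists. If it does, it belongs to the runner-up, and $m>h$. It is then at most 1. It is at most $1/e$ if the runner-up is weak, and at most $1/\theta$ if the flag is raised. Consequently,
$$\theta^r\mathrm{err}(p)\le1-cP_p(D)+r^{-1/2+o(1)}.$$
Under SC, outside those events and the flag, stopping occurs at lead exactly $r$. So (A.7) gives $\theta^r\mathrm{err}(\mathrm{SC})\ge1-r^{-1/2+o(1)}$. It therefore suffices to prove
$$P_p(D)\ge r^{-(1-\varepsilon)^2/2-o(1)}.\tag{A.9}$$
We may assume $a\ge1$. Put
$$\bar\delta=(1-\varepsilon)\sqrt{\frac{(a+1)\log r}{a\,t_0}} .$$

*Case 1: some weak $i$ has $\delta_i<\bar\delta$.* Let $t_1=t_0-r^{2/3}$ and $y_1=t_1(1-\bar\delta/(a+1))$. Require $Y_j(t_1)\le y_1$ for every strong $j$, and $Y_i(t_1)\ge y_1+\sqrt r$. By independence and (MD), this has probability at least
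$$\exp\Big\{-\frac{t_0\bar\delta^2(a+a^2)}{2(a+1)^2}\Big\}r^{-o(1)}=r^{-(1-\varepsilon)^2/2-o(1)}.$$
By Lemma A.1(b), alternative $i$ then stays ahead of all strong alternatives until stopping, except with negligible probability. This gives (A.9).

*Case 2: every weak $i$ has $\delta_i\ge\bar\delta$.* The weak set wins a trial with probability at most $\nu q-(1-o(1))\nu q(1-\nu q)\bar\delta$. Note that $n_0q\sim t_0$ and
$$\nu(1-\nu q)=q\nu(\theta+a)\ge q(\theta+k-2)=1-q,\qquad\frac{a+1}a\ge\frac{k-1}{k-2}.$$
The mean count of the weak set at trial $n_0$ therefore lies at least $(1-\varepsilon-o(1))\rho\sqrt{\log r}$ units below $n_0\nu q$, the unit being $\sqrt{n_0\nu q(1-\nu q)}$. A further deviation of $(1-\varepsilon+o(1))\sqrt{\log r}$ units raises the flag. Stochastic monotonicity of the binomial and (MD) give (A.9). ∎

### A.4. Proof of Theorem 3.2(i)

We first record some facts about the fixed-sample procedure. On the half-space where coordinate $j$ is at least coordinate $k$, the divergence from SC has minimum $J$. The unique minimizer is $qe^J(1,\dots,1)$ with coordinates $j$ and $k$ multiplied by $\sqrt\theta$. The method of types then shows the following.

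- We have $\beta_n=e^{-Jn}n^{O(1)}$, and hence $N_{\mathrm{BEM}}\sim\ell/J$.
- A tie for first place after $n$ trials has probability at least $e^{-Jn}n^{-C}$. This uses $k\ge3$.
- Given an error after $n$ trials, all $\eta_j$ with $j<k$ exceed $(q+c)n$ with probability at least $1-e^{-cn}$.

Put $s=\alpha-\beta_b\ge0$. At a tie for first place, one more trial reduces the expected posterior error by at least $\mu/k$. Thus $b>N_{\mathrm{BEM}}$ implies $s\ge\beta_{b-1}-\beta_b\ge\beta_bb^{-C}$. Every such budget falls under Case 1 below.

Let $\psi_*=\exp(-Jb-b^{2/3})$. Because $2J<I$, for large $b$ and all $n\ge b/2$ we have
$$F_n(\pi)\le e^{-cb}\psi(\pi)\ \text{ whenever }\psi(\pi)\ge\psi_*,\qquad\bar P(\psi(\pi_n)\ge\psi_*)\le Ce^{-cn}.\tag{A.10}$$
The first bound is (A.4) with a small fixed $t$. The second is Hoeffding's inequality applied to the gaps.

**Case 1: $s\ge\beta_be^{-\sqrt b}$.** Apply Theorem 3.3 with a small enough parameter in place of $\varepsilon$. There are consecutive integers $\lambda,\lambda+1\asymp1/s$ at which the errors of $\mathcal M_G$ under SC lie on opposite sides of $s$. Here $c\ell\le r\le Cb$. Mix the two procedures as in (A.6), and truncate at $b$. The result is valid, so
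$$R_{\max}\le V_\lambda-\lambda s+r^{-\gamma+\varepsilon/2}.\tag{A.11}$$

To bound $L$ from below, let $\tau$ be the Bayes stopping time with budget $b$, and let $V^b$ be its cost. Then $L\ge V^b-\lambda\alpha$. Also $\tau\le\sigma_{r+K}$, since $\lambda\psi\le1/2$ at lead $r+K$.

As $\lambda\le Ce^{Jb+2\sqrt b}$, every state with lead at most $r+K$ has $\psi\ge\psi_*$. Using $\beta_b=\bar EF_{b-\tau}(\pi_\tau)$, the inequality $F_n\le\psi$, and (A.10), we obtain
$$V^b-\lambda\beta_b=\bar E\big[\tau+\lambda(\psi-F_{b-\tau})(\pi_\tau)\big]\ge(1-e^{-cb})\,\bar E[\tau+\lambda\psi(\pi_\tau);\ \tau\le b/2].$$
Now consider the rule that stops at $\tau$ if $\tau\le b/2$, and at $\sigma_{r+K}$ otherwise. By the second bound in (A.10), its cost exceeds the last expectation by at most $Ce^{-cb}$. Its cost is at least $V_\lambda$, and $V_\lambda\le Cb$. Hence $L\ge V_\lambda-\lambda s-Ce^{-cb}$. Together with (A.11), this proves both assertions in this case.

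**Case 2: $s<\beta_be^{-\sqrt b}$.** Here $b=N_{\mathrm{BEM}}$, and only $R_{\mathrm{SC}}$ is at issue. Take an optimal LP procedure. Whenever it would stop with $\psi>\beta_b/3$, continue to trial $b$ instead. This does not increase its error under SC.

The original procedure satisfies $\bar E[(\psi-F_{b-N})(\pi_N)]\le s$. By (A.10), it stops with $\psi>\beta_b/3$ with probability at most $6s/\beta_b+Ce^{-cb}$. The modification therefore adds at most $Cbe^{-\sqrt b}$ expected trials. It remains to show that the modified procedure is valid.

Suppose $\delta>b^{-2/3}$. By (A.1), stops before $b$ contribute at most $\beta_b/2$ to the error. Since $\Lambda\le1/q-\delta$, a Chernoff bound gives
$$\beta_b(p)\le k\big(1-(\sqrt\theta-1)^2/\Lambda\big)^b\le ke^{-Jb-cb^{1/3}}\le\beta_b/2.$$
Thus $\mathrm{err}(p)\le\beta_b\le\alpha$.

Suppose $\delta\le b^{-2/3}$. On $b$ trials, the likelihood ratio of $p$ to SC is
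$$\Big(1-q\sum_j\delta_j\Big)^{-b}\prod_{j<k}x_j^{\eta_j}.$$
It always lies between $e^{-Cb\delta}$ and $e^{Cb\delta}$. It is at most $e^{-cb\delta}$ when all $\eta_j>(q+c)b$. The third fact above gives
$$\beta_b(p)-\beta_b\le-\tfrac12\beta_b(1-e^{-cb\delta})+\beta_be^{-cb}(e^{Cb\delta}-1).$$

Put $X(p)=\mathrm{err}(p)-\beta_b(p)$, so that $X(\mathrm{SC})\le s$. Let the BEM procedure break ties in favor of our procedure's choice. By symmetry, this leaves its error unchanged. The two choices then differ only if ours is strictly behind at trial $b$. In that event its posterior probability is smaller by at least $(1-1/\theta)/k$. So the choices differ with probability at most $Cs$ under SC, and
$$X(p)-X(\mathrm{SC})\le Cs(e^{Cb\delta}-1).$$
Since $b\delta\le b^{1/3}$ and $s<\beta_be^{-\sqrt b}$, the right sides of the last two inequalities have a nonpositive sum for large $b$. Hence $\mathrm{err}(p)\le\mathrm{err}(\mathrm{SC})\le\alpha$. ∎

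### A.5. Proof of Theorem 4.1

Write $\mathrm{err}_\lambda$ for the error under SC of the Bayes procedure. The estimates for $\beta_n$ in §A.4 give
$$\beta_b\le\alpha^{1+c}\qquad\text{when }b\ge(1+\varepsilon)N_{\mathrm{BEM}}.\tag{A.12}$$
If $\Delta$ is below a small constant, then $f(r-1)-f(r)\ge c$. By Lemma A.2(c), there is then a constant $m_0$, independent of $\Delta$, such that in the band
$$m\ge m_0\quad\Longrightarrow\quad A\ge c\ \text{ for }d<r,\qquad A\le-1/2\ \text{ for }d>r.\tag{A.13}$$

Choose $\lambda^*<\lambda_r$ so that $\Delta=\exp(-r^{3/4})$. Under SC, with probability tending to 1, the Bayes procedure stops with $h\le m\le r^{2/3}$. This follows from Lemma A.1(c) and Hoeffding's inequality. For such $m$, (A.13) and Lemma A.2(d) force $d\ge r+1$. Thus
$$\mathrm{err}_{\lambda^*}\le(1+o(1))\theta^{-r-1}.$$

**Claim.** *If a procedure has regret at most $C\exp(-r^{0.9})$ at some $\lambda\le\lambda^*$, then $\mathrm{err}(p^{(r)})\ge(1-o(1))\theta^{-r}$.*

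To see this, let $S$ be the first trial with $g_{k-1}=r$. Let $G$ be the event that $S\le2r/\mu$ and that, at $S$, $\eta_{k-1}-\eta_j\ge r^{0.8}$ for all $j\le k-2$. Under $p^{(r)}$ these differences are of order $r^{7/8}$, so $G$ has probability tending to 1.

On $G$, Lemma A.2(c) gives $A(\pi_S)\le-q\Delta/2$ at $\lambda^*$. By monotonicity the same holds at $\lambda$. From (A.3),
$$P_{\mathrm{SC}}(G,\ N>S)\le C\exp(r^{3/4}-r^{0.9}).$$
The likelihood ratio of $p^{(r)}$ to SC on $2r/\mu$ trials is at most $\exp(Cr^{7/8})$. Hence $P_{p^{(r)}}(N\le S)\to1$. Finally, the term $j=k-1$ of (A.1) gives
$$\mathrm{err}(p^{(r)})\ge\theta^{-r}\big(P_{p^{(r)}}(N\le S)-\mathrm{err}(p^{(r)})\big),$$
which proves the claim.

(i) By (A.12), $s=\alpha-\beta_b$ exceeds $\mathrm{err}_{\lambda^*}$. Decrease $\lambda$ from $\lambda^*$ in unit steps until $\mathrm{err}_\lambda\ge s$. This happens at some $\lambda\asymp\theta^r$. Mixing the last two Bayes procedures and truncating shows that $L\le V_\lambda-\lambda s+C/\lambda$. Every optimal LP procedure therefore has regret at most $\lambda\beta_b+C/\lambda\le Ce^{-cr}$, and the claim applies.

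(ii) Take $\alpha=\mathrm{err}_{\lambda^*}(1+\exp(-r^{0.9}))$. By (A.12), the truncated Bayes procedure for $\lambda^*$ is feasible for the MIP. Every optimal MIP procedure therefore has regret at most $\lambda^*(\alpha-\mathrm{err}_{\lambda^*})\le C\exp(-r^{0.9})$, and the claim applies. ∎

### A.6. Proof of Theorem 3.2(ii)

**Step 1: a multiplier with no near ties.** Fix a small constant $\Delta_0$, to be specified in Step 3, and consider those $\lambda$ with $\Delta\in[\Delta_0,2\Delta_0]$. Constants may now depend on $\Delta_0$ unless stated otherwise. By Lemma A.2(c) and (A.13), there is a constant $m_1$ with the following property. At states with $m\ge m_1$, the Bayes procedure stops exactly when $d\ge r$, and $|A|\ge c$.

Call $(d,m)$ the *shape* of a state. Call a state *clean* if $k=3$ or fourth place trails the leader by more than $r+2h$. At a clean band state, Lemma A.2(b) shows that $A$ is within $o(1)$ of its value for the posterior conditioned on the top three. That value depends only on the shape and $\lambda$.

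Since $(A+1)/\lambda$ is nondecreasing, the $\lambda$ for which this value lies in $[-c',c']$ are contained in an interval of relative length $O(c')$. There are only boundedly many band shapes with $m<m_1$. For small $c'$, we can thus choose $\lambda$ outside all these intervals.

For this $\lambda$, we have $|A|\ge c$ at all clean states and all states outside the band. At these states the Bayes decision depends only on the shape. Let $\mathcal S$ be the set of stopping shapes, and let $\tau$ be the Bayes stopping time.

**Step 2: the error to order $r^{-1/2}$.** Define $p^\sharp$ by $x_2=\dots=x_{k-1}=1$ and
$$\delta_1=(1+\varepsilon')\sqrt{\frac{(k-1)\log r}{(k-2)t_0}},$$
where $\varepsilon'>0$ is small. We treat $p=\mathrm{SC}$ and $p=p^\sharp$ together. Let $a$ be the number of alternatives with rate 1, namely $k-1$ or $k-2$.

Under $p^\sharp$, suppose $g_1\le r+4h$ at a band state. By Lemma A.1(b), apart from a negligible event,
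$$Y_1(t_0)\ge\frac1{k-2}\sum_{j=2}^{k-1}Y_j(t_0)-\sqrt r .$$
A Chernoff bound gives this probability at most $r^{-(1+\varepsilon')^2/2+o(1)}=o(r^{-1/2})$. Lemma A.1(c) gives the same $o(r^{-1/2})$ bound for three gaps being simultaneously within $4h$ of $r$. Outside these events and a negligible one, all visited band states are clean, and at stopping
$$\theta^rz_p=\theta^{r-d}(1+\theta^{-m})+\text{a negligible term}.$$

Fix $d-r$ and $m$. Consider the states of shape $(d,m)$ in which $k$ leads, second and third place have rate 1, and all other gaps exceed $r+4h$. There are none if $a=1$. Otherwise, let $Y$ be a rate-1 Poisson process, and set $\iota_0=1/2$ and $\iota_m=1$ for $m>0$. By (A.2), the expected number of visits to these states is, up to $o(r^{-1/2})$,
$$\Lambda\iota_ma(a-1)\int_0^\infty\sum_nP(Y_k(t)=n+d)\,P(Y(t)=n)\,P(Y(t)=n-m)\,P(Y(t)<n+d-r-4h)^{a-2}dt .$$
Substitute $n=t+\xi\sqrt t$ and apply the local central limit theorem. Integration over $t$ of the factor involving $Y_k$ gives $1/(\theta-1)$ asymptotically. With $\Phi$ the standard normal distribution function, the expression becomes
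$$\frac{\iota_m\zeta_a+o(1)}{\mu\sqrt{t_0}},\qquad\zeta_a=a(a-1)\int\Phi'(\xi)^2\Phi(\xi)^{a-2}d\xi .$$
Integration by parts identifies $\zeta_a$ as the expected maximum of $a$ independent standard normals. In particular, $\zeta_a$ is strictly increasing, with $\zeta_1=0$.

A visit to a stopping shape is the actual stop if no earlier state was a stopping state. By Lemma A.1(a), only the $h$ preceding states matter, up to a negligible error. Given $\eta$, the order of the wins is uniformly random. Apart from a negligible contribution, the visited vectors have $\eta/|\eta|$ within $r^{-1/3}$ of SC. So the last $h$ wins, read backwards, are within $o(1)$ in total variation of independent draws from SC.

The conditional probability of no earlier stop is therefore $\kappa(d,m)+o(1)$. Here $\kappa(d,m)$ is the probability that deleting $h$ such independent wins, one at a time, never produces a shape in $\mathcal S$. It is the same for both configurations.

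For $m>m_1$, the procedure can stop only with $d=r$, since otherwise it would have stopped one trial earlier. The corresponding contribution to $1-\theta^rz_p$ is then $-\theta^{-m}$. The expected number of visits to shape $(r,m)$ with $k$ leading is at most $C/\sqrt r$, uniformly in $m$. Indeed, $Y_i(t)$ has atoms $O(r^{-1/2})$ for $t\ge cr$, and $\int P(Y_k(t)-Y_j(t)=r)\,dt\le C$. We may thus sum over all shapes to obtain
$$1-\theta^r\mathrm{err}(p)=\frac{\zeta_a\kappa_*+o(1)}{\mu\sqrt{t_0}},\qquad\kappa_*=\sum_{\substack{(d,m)\in\mathcal S\\|d-r|\le K}}\iota_m\kappa(d,m)\big(1-\theta^{r-d}(1+\theta^{-m})\big).\tag{A.14}$$

**Step 3: the sign of $\kappa_*$.** In this step constants do not depend on $\Delta_0$. By (A.13), the negative terms of $\kappa_*$ sum to at least $-C$.

For $m_0\le m\le c\log(1/\Delta_0)$, Lemma A.2(d) and (A.13) show that $(r+1,m)\in\mathcal S$, while $(d,m)\notin\mathcal S$ for all $d\le r$. Starting from $(r+1,m)$, suppose the first $K+1$ deleted wins belong to the leader, and its gap over the runner-up never again exceeds $r-K$. This has probability at least $(\theta q)^{K+1}(1-1/\theta)$, and it avoids $\mathcal S$.

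Hence $\kappa_*\ge c\log(1/\Delta_0)-C$. Fix $\Delta_0$ so that $\kappa_*\ge1$. Then (A.14) shows that the Bayes procedure satisfies
$$\mathrm{err}_\lambda\sim\theta^{-r},\qquad\mathrm{err}(p^\sharp)\ge\mathrm{err}_\lambda+c\,\theta^{-r}r^{-1/2}.\tag{A.15}$$

**Step 4: the cost of validity.** Set $\alpha_r=\mathrm{err}_\lambda(1+e^{-\sqrt r})$. By (A.12), the truncated Bayes procedure is feasible for the TGKT program, so $L\le V_\lambda-\lambda\,\mathrm{err}_\lambda$. Every valid procedure, with stopping time $N$, therefore satisfies
$$E_{\mathrm{SC}}[N]\ge L-Ce^{-\sqrt r}+\text{regret}.\tag{A.16}$$

In (A.1), the integrands of the two procedures agree on $\{N=\tau\}$. The Bayes integrand is at most $C\theta^{-r}$, and the other is nonnegative. Thus validity and (A.15) imply $P_{p^\sharp}(N\ne\tau)\ge cr^{-1/2}$.

Let $n_2=\lceil r/\mu+r^{2/3}\rceil$. Let $\mathcal E$ be the event that $N\ne\tau$, that $N\wedge\tau\le n_2$, and that the state at $N\wedge\tau$ is clean or outside the band. The excluded cases have probability $o(r^{-1/2})$, so $P_{p^\sharp}(\mathcal E)\ge cr^{-1/2}$. By Step 1, (A.3), and symmetry, the regret is at least $cP_{\mathrm{SC}}(\mathcal E)$.

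The event $\mathcal E$ depends only on the first $n_2$ trials and auxiliary randomization. On these trials, the likelihood ratio of $p^\sharp$ to SC is a decreasing function of $\eta_1$. The two means of $\eta_1$ differ by
$$(1+o(1))\,\delta_1\sqrt{t_0(1-q)}=(1+\varepsilon'+o(1))\,\rho\sqrt{\log r}$$
standard deviations.

Let $\mathcal E_0$ be the event that $\eta_1$ lies at least $(1+\varepsilon')\sqrt{\log r}$ standard deviations below its $p^\sharp$-mean. By (MD), $P_{p^\sharp}(\mathcal E_0)<P_{p^\sharp}(\mathcal E)$ for large $r$. The Neyman–Pearson lemma and (MD) now give
$$P_{\mathrm{SC}}(\mathcal E)\ge P_{\mathrm{SC}}(\mathcal E_0)=r^{-(1+\varepsilon')^2\gamma+o(1)}.$$
Since $\ell\sim r\log\theta$, taking $\varepsilon'$ small and using (A.16) completes the proof. ∎
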